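# A Short Consistency Proof for the Deconvolution Estimator of the Distribution of a Conditional Expectation

Claude

*Autonomous unpublished manuscript*

A nested simulation observes a conditional expectation only through noisy inner-level averages. Yang, Kent, Apley, Staum, and Ruppert remove the noise by solving a quadratic program on a finite grid, and they prove that the resulting cumulative distribution function (cdf) is strongly consistent. We give a shorter proof of their theorem. The setting is theirs: a known, uniformly continuous error density whose integral operator is bounded on $\mathcal L_2$, an identifiable target that the grid can approximate, a consistent histogram, a sufficiently fine grid, and a vanishing penalty. Their proof shows that the fitted density becomes small outside the grid. Ours uses only that it is nonnegative there. This gives an inequality in the limit, and conservation of mass turns the inequality into an equality. As a result, their tail assumption can be deleted and their condition on the grid can be weakened.

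CCS Concepts: • **Computing methodologies → Simulation theory**; • **Mathematics of computing → Nonparametric statistics**

Additional Key Words and Phrases: Nested simulation, deconvolution, strong consistency, weak compactness

## 1 INTRODUCTION

Two-level simulation is the usual way to study a quantity that is itself an expectation. Consider an insurer who wants the distribution of next year's value of a book of contracts. The outer level generates possible states of the market one year from now. In each state, the inner level simulates the remaining payments many times and averages them. Only the variation from state to state is of interest, but the averages also carry inner-level sampling error.

Let $X_i$ be the conditional expectation in the $i$th of $n$ scenarios, and let $\bar Y_i=X_i+Z_i$ be the inner-level average. A histogram of the $\bar Y_i$ estimates their probability density function (pdf) $f_{\bar Y}$, which is more dispersed than the desired pdf $f_X$. Reference [10] corrects for this by adapting the **quadratic programming (QP)** deconvolution estimator of Reference [9]. Its main theorem (Theorem 1 there, stated in full as Theorem 3) says that, under seven assumptions and identifiability, the estimated cdf converges to the true cdf with probability one.

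The proof in Reference [10] follows a plan that it credits to Reference [4]. It first shows that the fitted pdf of $\bar Y$ converges in $\mathcal L_2(\mathbb R)$, and then applies Helly's selection theorem. The first stage takes most of the work, because the QP measures the fit only on a bounded interval. We know of no other proof of this theorem. Reference [3] obtains consistency and rates for a continuous version of the estimator, but its Fourier argument requires $Z$ to be independent of $X$.

Our tools are classical. Comparing a penalized minimizer with an approximation of the truth, and then extracting a weak limit, is the standard argument for Tikhonov regularization; see Reference [8]. Reference [6] treats discretized operators, assuming that they approximate the exact operator in the full norm. Here that assumption would again require control outside the grid. In mixture models, Reference [5] allows limits with total mass less than one, and such limits are excluded because mixing preserves mass; see the proof of Corollary 3.1 in Reference [1]. The principle that one-sided bounds suffice for pdfs is the one behind Scheffé's theorem [7].

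Our contribution is to combine these ideas so that convergence on the whole line never has to be proved. We discard the part of the fitted pdf that lies outside the grid, pass the resulting inequality to the limit, and integrate. Section 2 defines the estimator and summarizes the result. Section 3 gives an example and compares the two proofs, and Section 4 concludes. The full statement and its entire proof are in Appendix A.1.

## 2 DECONVOLUTION FRAMEWORK

Section 2.1 introduces the operator that maps $f_X$ to $f_{\bar Y}$, and Section 2.2 describes how the QP inverts it on a grid. Section 2.3 states the consistency result. Throughout, $\|\cdot\|$ is the norm of $\mathcal L_2=\mathcal L_2(\mathbb R)$, and $|\cdot|$ is the Euclidean norm.

### 2.1 Nested Simulation as an Integral Equation

Let $G(x,y)=f_{Z|X}(y-x\,|\,x)$, so that $G(x,\cdot)$ is the pdf of $\bar Y$ given $X=x$. As in the theorem of Reference [10], $G$ is known and does not change with $n$. Then $f_{\bar Y}=\mathcal Kf_X$, where

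$$\mathcal Kf(y)=\int G(x,y)f(x)\,\mathrm dx .$$

Since each $G(x,\cdot)$ is a pdf, Tonelli's theorem gives

$$\mathcal Kf\ge 0\quad\text{and}\quad\int\mathcal Kf=\int f\qquad\text{whenever } f\ge0. \tag{1}$$

### 2.2 The QP Estimator

Take $K_n$ grid points $x_{n,1}<\dots<x_{n,K_n}$ with spacing $\delta_n$. The bins $[x_{n,i}-\delta_n/2,\,x_{n,i}+\delta_n/2)$ partition an interval $A_n$ of length $K_n\delta_n$. Fix $B<\infty$. Let $\mathscr A_n$ be the set of pdfs that vanish outside $A_n$, are constant on each bin, and are bounded by $B$. For such a function $f$, the boldface $\mathbf f$ is its vector of bin heights.

The data enter through a histogram $\widehat f_{\bar Y,n}$. The estimator $\widehat f_{X,n}$ minimizes

$$\big|\widehat{\mathbf f}_{\bar Y,n}-\mathbf C_n\mathbf f\big|^2+\lambda_n|\mathbf D_2\mathbf f|^2\qquad\text{over } f\in\mathscr A_n. \tag{2}$$

Here $[\mathbf C_n]_{ji}=\delta_nG(x_{n,i},x_{n,j})$, the matrix $\mathbf D_2$ takes second differences, and $\lambda_n\ge0$. We write $\widehat F_{X,n}$ and $F_X$ for the cdfs of $\widehat f_{X,n}$ and $f_X$.

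### 2.3 Consistency

The following is a condensed form of Theorem 2 in Appendix A.1.

**Theorem 1.** *Let $G$ be uniformly continuous with modulus $\omega$, let $\mathcal K$ be bounded on $\mathcal L_2$, and let $f_X$ be identifiable. Suppose that the histogram lies in $\mathscr A_n$ and is strongly $\mathcal L_2$-consistent, and that $f_X$ is an $\mathcal L_2$ limit of feasible pdfs of bounded roughness. If $\lambda_n\to0$ and $\omega(\delta_n)\sqrt{K_n\delta_n}\to0$, then almost surely $\widehat F_{X,n}$ converges to $F_X$ at every point.*

*2.3.1 Remarks.* Reference [10] assumes more. Its Assumption 3 places the supports of the estimator and of the approximating pdfs in an interval $S_n$. It also requires one integrable function to dominate all of the functions

$$y\mapsto \mathbf 1_{A_n^c}(y)\sup_{x\in S_n}G(x,y)^2 . \tag{3}$$

We omit this assumption. Its Assumption 7 requires $\lambda_n\to0$ and $\ell_n\,\omega(\delta_n)\sqrt{K_n\delta_n}\to0$, where $\ell_n$ is the length of $S_n$. Since $S_n$ supports a pdf bounded by $B$, we have $\ell_n\ge1/B$, so that requirement implies ours. All of our other hypotheses are assumed there as well. Thus Theorem 2 below contains the main theorem of Reference [10].

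## 3 AN EXAMPLE AND DISCUSSION

### 3.1 Normal Errors

Let $G(x,y)=\phi(y-x)$, where $\phi$ is the standard normal pdf. Then $\mathcal K$ is bounded by Young's inequality, and $f_X$ is identifiable because the normal characteristic function has no zeros. Since $G$ is Lipschitz, our grid condition holds when $K_n\delta_n^3\to0$.

The omitted assumption is restrictive even here. The QP allows mass in every bin, so the only choice of $S_n$ that its constraints guarantee is one covering the whole grid. Suppose that $S_n\supseteq A_n$ and that the right endpoint $b_n$ of $A_n$ tends to infinity. A function dominating Equation (3) for all $n$ is at least $\phi(1)^2$ on $\bigcup_n(b_n,b_n+1)$. This set has infinite measure, so no such function is integrable. To apply the earlier theorem, one must therefore know that the estimate stays away from the end of the grid. Theorem 1 needs no such knowledge.

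### 3.2 Comparison with the Earlier Proof

Reference [10] splits $\mathcal K$ into a discrete part, a quadrature remainder, and a tail remainder. The quadrature remainder is constructed with the mean value theorem and bounded bin by bin. The tail remainder is handled by Hölder's inequality and dominated convergence. Three chains of inequalities then give $\mathcal L_2$ convergence on the line, and Helly's theorem completes the argument. That last passage to the limit, Equation (39) there, also needs tightness or decay of $G(\cdot,y)$, which is left implicit.

Our proof keeps the comparison with an approximating pdf and the use of compactness. The quadrature error is bounded in one line, because the matrix $\mathbf C_n$ is just $\mathcal K$ with the arguments of $G$ rounded to the grid. The tail is not estimated at all, and one chain of inequalities suffices. A single integration, Equation (7) below, then shows both that the limit has lost no mass and that it solves the integral equation.

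## 4 CONCLUSIONS

Under the hypotheses of Theorem 1, a good fit on the grid is enough for consistency, because $\mathcal K$ preserves positivity and mass. This observation shortens the proof of Reference [10] and removes its tail assumption. Like the original theorem, the result treats the error density as known and gives no rate of convergence.

## APPENDIX

## A CONSISTENCY AND TWO COMPLEMENTS

### A.1 Consistency

Besides Equation (1), we use three textbook facts about weak convergence in $\mathcal L_2$. Every bounded sequence has a weakly convergent subsequence. Bounded linear operators preserve weak convergence. A weak limit of nonnegative functions is nonnegative almost everywhere (a.e.), as one sees by testing against its negative part.

The assumptions are numbered as in Reference [10], so there is no Assumption 3.

**Theorem 2.** *In the setting of Sections 2.1 and 2.2, suppose that:*

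- *(1) Some $u_n\in\mathscr A_n$ satisfy $\|u_n-f_X\|\to0$ and $\delta_n|\mathbf D_2\mathbf u_n|^2=O(1)$.*
- *(2) $\widehat f_{\bar Y,n}\in\mathscr A_n$, and $\|\widehat f_{\bar Y,n}-f_{\bar Y}\|\to0$ almost surely.*
- *(4) $\mathcal K$ is a bounded operator on $\mathcal L_2$.*
- *(5) $\widehat f_{X,n}$ is a minimizer in Equation (2).*
- *(6) $G$ is uniformly continuous on $\mathbb R^2$, with modulus $\omega$.*
- *(7′) $\lambda_n\to0$ and $\eta_n:=\omega(\delta_n)\sqrt{K_n\delta_n}\to0$.*
- *(U) Every pdf $f$ with $\mathcal Kf=f_{\bar Y}$ equals $f_X$ a.e.*

*Then, with probability one, $\int_E\widehat f_{X,n}\to\int_Ef_X$ for all Borel sets $E$. In particular, with probability one, $\widehat F_{X,n}(t)\to F_X(t)$ for all $t$.*

By Assumption 6, $\mathcal Kf$ is continuous for every pdf $f$. It therefore makes no difference whether $\mathcal Kf=f_{\bar Y}$ is read everywhere or a.e.

**Proof of Theorem 2.** Fix an outcome for which the convergence in Assumption 2 holds.

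*Step 1: The fit converges on the grid.* For $x\in A_n$, let $[x]$ be the midpoint of the bin containing $x$. For $f\in\mathscr A_n$, define

$$\mathcal C_nf(y)=\int_{A_n}G([x],[y])f(x)\,\mathrm dx\qquad(y\in A_n),$$

and set $\mathcal C_nf=0$ outside $A_n$. This step function has bin heights $\mathbf C_n\mathbf f$. Hence $\delta_n$ times the objective in Equation (2) equals $\|\widehat f_{\bar Y,n}-\mathcal C_nf\|^2+\lambda_n\delta_n|\mathbf D_2\mathbf f|^2$.

Rounding moves $(x,y)$ by at most $\delta_n$, and $f$ is a pdf. So $|\mathcal C_nf-\mathcal Kf|\le\omega(\delta_n)$ on $A_n$, which gives

$$\|\mathcal C_nf-\mathbf 1_{A_n}\mathcal Kf\|\le\eta_n\qquad(f\in\mathscr A_n). \tag{4}$$

Put $h_n=\mathbf 1_{A_n}\mathcal K\widehat f_{X,n}$ and $\rho_n=\sqrt{\lambda_n\delta_n}\,|\mathbf D_2\mathbf u_n|$. Then

$$
\begin{aligned}
\|\widehat f_{\bar Y,n}-h_n\|
&\overset{\text{(a)}}{\le}\|\widehat f_{\bar Y,n}-\mathcal C_n\widehat f_{X,n}\|+\eta_n\\
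&\overset{\text{(b)}}{\le}\|\widehat f_{\bar Y,n}-\mathcal C_nu_n\|+\rho_n+\eta_n\\
&\overset{\text{(c)}}{\le}\|\widehat f_{\bar Y,n}-\mathcal Ku_n\|+\rho_n+2\eta_n .
\end{aligned}\tag{5}
$$

Inequality (a) follows from Equation (4). Inequality (b) compares the minimizer with $u_n$ and uses $\sqrt{a^2+b^2}\le a+b$ for $a,b\ge0$. Inequality (c) uses Equation (4) and the fact that $\widehat f_{\bar Y,n}$ vanishes outside $A_n$.

Both $\widehat f_{\bar Y,n}$ and $\mathcal Ku_n$ tend to $f_{\bar Y}$ in $\mathcal L_2$, by Assumptions 1, 2, and 4. Also $\rho_n,\eta_n\to0$, by Assumptions 1 and 7′. Since $\mathcal K\widehat f_{X,n}\ge0$, we conclude that

$$\mathcal K\widehat f_{X,n}\ge h_n\qquad\text{and}\qquad\|h_n-f_{\bar Y}\|\to0. \tag{6}$$

*Step 2: Mass identifies the limit.* Since $\|\widehat f_{X,n}\|^2\le B\int\widehat f_{X,n}=B$, every subsequence of $\widehat f_{X,n}$ has a further subsequence with a weak limit $f\in\mathcal L_2$. We have $f\ge0$, and testing against $\mathbf 1_{[-R,R]}$ for every $R$ gives $\int f\le1$.

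Along this subsequence, the nonnegative functions $\mathcal K\widehat f_{X,n}-h_n$ converge weakly to $\mathcal Kf-f_{\bar Y}$. Thus $\mathcal Kf\ge f_{\bar Y}$ a.e., and Equation (1) gives

$$1=\int f_{\bar Y}\le\int\mathcal Kf=\int f\le1. \tag{7}$$

Equality holds throughout, so $f$ is a pdf and $\mathcal Kf=f_{\bar Y}$. By (U), $f=f_X$. The subsequence was arbitrary, so $\widehat f_{X,n}\to f_X$ weakly in $\mathcal L_2$.

Finally, test against $\mathbf 1_{E\cap[-R,R]}$ and let $R\to\infty$ to get $\liminf_n\int_E\widehat f_{X,n}\ge\int_Ef_X$. The same inequality for $E^c$ gives the matching upper bound, since all of these functions integrate to one. □

### A.2 Two Complements

Neither result in this section is needed for Theorem 2. The first recovers the intermediate result of Reference [10] (Theorem 2 there), also without the tail assumption.

**Theorem 3.** *Under Assumptions 1, 2, 4, 5, 6, and 7′, $\|\mathcal K\widehat f_{X,n}-f_{\bar Y}\|\to0$ almost surely.*

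**Proof of Theorem 3.** Step 1 did not use (U), so Equation (6) holds almost surely. It remains to show that $r_n=\mathcal K\widehat f_{X,n}-h_n\ge0$ tends to zero in $\mathcal L_2$. For every $R$,

$$\int r_n=1-\int h_n\le1-\int_{-R}^Rh_n\;\longrightarrow\;1-\int_{-R}^Rf_{\bar Y},$$

so $\int r_n\to0$.

By Assumption 6, there is an $s>0$ such that $G(x,y')\ge G(x,y)-1$ whenever $|y'-y|\le s$. Integrating over $y'\in[y,y+s]$ gives $G\le1+1/s$. Hence $r_n\le\mathcal K\widehat f_{X,n}\le1+1/s$, and $\|r_n\|^2\le(1+1/s)\int r_n\to0$. □

The bound $B$ appears in the theorems of Reference [10], but not in the QP that is solved in practice (Equation (15) there). It can be removed if identifiability holds among all probability measures. For a finite measure $\mu$, write $\mathcal K\mu(y)=\int G(x,y)\,\mathrm d\mu(x)$.

**Theorem 4.** *Delete the bound $B$ from the definition of $\mathscr A_n$. Suppose that Assumptions 1, 2, 4, 5, 6, and 7′ hold, and that the law of $X$ is the only probability measure $\mu$ with $\mathcal K\mu=f_{\bar Y}$. Then, with probability one, $\widehat F_{X,n}(t)\to F_X(t)$ for all $t$.*

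**Proof of Theorem 4.** Step 1 did not use $B$, so Equation (6) holds almost surely. By Helly's selection theorem [2], every subsequence has a further subsequence converging vaguely to a measure $\mu$ of mass at most one. That is, $\int\psi\widehat f_{X,n}\to\int\psi\,\mathrm d\mu$ for every continuous $\psi$ vanishing at infinity.

For a bounded Borel set $E$, take $\psi(x)=\int_EG(x,y)\,\mathrm dy$. This function is uniformly continuous by Assumption 6. It lies in $\mathcal L_2$ by Assumption 4, being the image of $\mathbf 1_E$ under the adjoint of $\mathcal K$. A uniformly continuous function in $\mathcal L_2$ vanishes at infinity. So along the subsequence, Tonelli's theorem and Equation (6) give

$$\int_E\mathcal K\mu=\int\psi\,\mathrm d\mu=\lim\int_E\mathcal K\widehat f_{X,n}\ge\lim\int_Eh_n=\int_Ef_{\bar Y}.$$

Thus $\mathcal K\mu\ge f_{\bar Y}$ a.e., and $1\le\int\mathcal K\mu=\mu(\mathbb R)\le1$. It follows that $\mu$ is a probability measure and that the continuous functions $\mathcal K\mu$ and $f_{\bar Y}$ coincide. Hence $\mu$ is the law of $X$, and the whole sequence converges vaguely to that law. Vague convergence of probability measures to a probability measure is convergence in distribution. Since $F_X$ is continuous, the cdfs converge at every $t$. □
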